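# The Price of Learning Fair Demand Models: Tight Bounds under Rawlsian Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller facing a price cap or a demand floor can impose it on its prices (Estimate-then-Fair-Optimize, EFO). It can instead fit a demand model whose profit-maximizing prices already comply (Fair-Estimate-then-Optimize, FEO). Elmachtoub, Kim, and Tan (2026) proved that the two agree for two groups with separate linear demand curves. We determine how much of this equivalence survives with customer features, measuring outcomes under the unconstrained demand model.

With linear demand and a price cap, least-squares FEO can lose almost all profit, consumer surplus, and welfare. The best fair linear model keeps exactly $4/5$ of the EFO profit in the worst case over markets and caps. Under a demand floor $\delta<1/2$, the fraction is exactly $(3-4\delta)/(4(1-\delta)^2)$. If the fitted model may use polynomial features of degree $k$, the worst-case loss under a cap is $\Theta(\exp(-2\pi\sqrt{2k/3}))$. For logistic demand with a common price coefficient, the fraction is exactly $1-\alpha$ under a cap of fairness level $\alpha<1$, and it is $(e+o(1))/\ln\ln(1/\delta)$ under a floor $\delta\to0$. These worst cases apply to every training loss, even with one feature and known demand.

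## 1. Introduction

In many firms, one team estimates demand and a separate system turns the estimate into prices. When the pricing system is hard to change, a fairness requirement can be built into the demand model instead. The pricing system then keeps maximizing profit, and its prices comply automatically.

Elmachtoub, Kim, and Tan (2026), henceforth EKT, call this strategy *Fair-Estimate-then-Optimize* (FEO). They compare it with *Estimate-then-Fair-Optimize* (EFO), which constrains prices directly. Under Rawlsian fairness, meaning a cap on every price or a floor on every demand, the two give identical prices in a two-group linear model (their Proposition 4). With features, EKT show that Rawlsian FEO is a convex problem (their Propositions 6 and 7), but they compare outcomes only numerically. In those experiments, FEO usually gives up some profit and delivers more consumer surplus.

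Features matter because customers now share parameters, so correcting one price moves the others. This raises three questions. *How much can be lost by placing fairness in the estimation stage? How much of the loss could a better training objective avoid? How much richer must the model be to remove the rest?*

We answer them by comparing EFO with the most profitable fair demand model, which bounds what any training procedure can achieve. Our contributions are as follows.

1. For linear demand with two features and a price cap at any fairness level in $(0,1)$, least-squares FEO can retain an arbitrarily small fraction of profit, consumer surplus, and welfare (Proposition 1).
2. For linear demand, the best fair model keeps exactly $4/5$ of the EFO profit in the worst case over markets and caps. The better of two closed-form models achieves this guarantee (Proposition 2). If nobody may pay more than under EFO, the constant is $(3+2\sqrt3)/9$ (Proposition 3).
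3. For linear demand, we find the exact constant for every demand floor. It is always above $3/4$ (Proposition 4).
4. For linear demand and price caps, we determine the worst-case loss with polynomial features of any degree, up to an absolute constant factor (Proposition 5).
5. For logistic demand with a common price coefficient, no positive constant holds over all caps or all floors. We give the exact fraction for caps and its sharp asymptotics for small floors (Propositions 6 and 7).

### 1.1. Related Literature

Our results draw on four areas.

**Fairness in pricing.** Price and demand fairness originate with Cohen et al. (2022), and Kallus and Zhou (2021) study fairness in personalized pricing. Bertsimas et al. (2011) and Das et al. (2022) bound the cost of imposing a fairness constraint. Both sides of our comparison satisfy the same constraint, so we measure the additional cost of imposing it through the demand model. The closest work is EKT, whose formulations we use.

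**Prediction and decision-making.** Cameron et al. (2022) show that a mismatch between the training loss and the downstream task can cause unbounded gaps. Proposition 1 is a phenomenon of this kind, produced by the fairness constraint in a well-specified, noiseless problem. Wang and Chen (2026) develop fair decision-focused training for resource allocation. Our other results limit what any training method can achieve within FEO.

**Guarantees for simple pricing.** Malueg and Snyder (2006), Gallego and Berbeglia (2021), and Bergemann et al. (2022) compare uniform or single-factor pricing with personalized pricing. We borrow two standard devices from this area: spreading profit evenly over many price scales, and averaging over a logarithmic range of prices.

**Rational approximation.** Newman (1964) discovered that rational functions of degree $k$ approximate $|x|$ at a root-exponential rate. Vyacheslavov (1975) identified the order $e^{-\pi\sqrt k}$. Proposition 5 uses Newman's logarithmic-integral argument and a product estimate of Ganelius (1976). Its exponent is different because profit penalizes errors differently on the two sides of the cap.

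## 2. Modeling Framework

Section 2.1 introduces the demand model and Section 2.2 the fairness criteria. Section 2.3 defines the ratio that we study.

### 2.1. Demand Model

A *market* consists of a unit cost $c\ge0$, finitely many customers with feature vectors $\mathbf x^{(i)}=(1,x^{(i)}_1,\dots,x^{(i)}_m)$, and a *baseline model* $\theta=(a,b)$. Feature vectors may repeat, and each distinct one is a *type*. Until Section 4.2, demand is linear:
$$d(\mathbf x,p;\theta)=\max\big(0,\;a^\top\mathbf x+(b^\top\mathbf x)p\big).$$
A model is *regular* if $b^\top\mathbf x<0$ and $a^\top\mathbf x+c\,b^\top\mathbf x>0$ for every customer. Its unique profit-maximizing price is then
$$p^*(\mathbf x;\theta)=\frac c2-\frac{a^\top\mathbf x}{2\,b^\top\mathbf x}.$$

**Assumption 1.** The baseline model is regular.

The baseline plays the role of the unconstrained estimate, which EFO treats as the truth. We evaluate profit, consumer surplus, and social welfare under it:
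$$\mathcal R=\sum_i(p_i-c)\,d(\mathbf x^{(i)},p_i;\theta),\qquad \mathcal S=\sum_i\int_{p_i}^\infty d(\mathbf x^{(i)},p;\theta)\,dp,\qquad \mathcal W=\mathcal R+\mathcal S.$$
In all our examples the baseline is also the true demand, so none of the losses comes from estimation error.

### 2.2. Fairness Criteria

*Rawlsian price fairness* requires $p_i\le P$ for all $i$, where $P>c$. The cap has *fairness level* $\alpha$ if $P=(1-\alpha)\bar p+\alpha\underline p$. Here $\bar p$ and $\underline p$ are the largest and smallest of the prices $p^*(\mathbf x^{(i)};\theta)$.

*Rawlsian demand fairness* requires $d(\mathbf x^{(i)},p_i;\theta)/(a^\top\mathbf x^{(i)})\ge\delta$ for all $i$, where $\delta\in(0,1)$.

**Assumption 2.** When a demand floor is imposed, every customer satisfies it strictly at the price $c$.

### 2.3. FEO vs. EFO

EFO maximizes $\mathcal R$ over all prices that satisfy the criterion. It charges each customer the smaller of $p^*(\mathbf x^{(i)};\theta)$ and the highest permitted price.

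A fitted model $\hat\theta$, of the same form as the baseline, is *fair* if it is regular and its prices $p^*(\mathbf x^{(i)};\hat\theta)$ satisfy the criterion. Regularity is needed for compliance: where it fails, the set of profit-maximizing prices is empty or unbounded. We do not restrict the signs of individual coefficients.

In EKT, FEO selects the fair model that minimizes the sum of two groups' mean squared errors. We call this *least-squares FEO*. To cover every other training objective as well, define
$$\mathcal R^\star:=\sup_{\hat\theta\text{ fair}}\mathcal R\big(p^*(\mathbf x^{(1)};\hat\theta),\dots,p^*(\mathbf x^{(n)};\hat\theta)\big).$$
The *worst-case ratio* is the infimum of $\mathcal R^\star/\mathcal R^{\mathrm{EFO}}$ over markets with any number of customers and features. For price fairness, the infimum is also over caps unless a level is specified.

## 3. Theoretical Analysis

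We treat price caps first and demand floors second. Assumptions 1 and 2 are in force throughout, and Appendix A contains the proofs.

### 3.1. Rawlsian Price Fairness

Proposition 1 shows that least-squares FEO has no guarantee for the seller or for consumers.

**Proposition 1.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there is a linear market with two features and a noiseless training set such that:*

- *The two groups are identical, and every customer is observed at the same two prices.*
- *Under the cap of level $\alpha$, each of $\mathcal R$, $\mathcal S$, and $\mathcal W$ under least-squares FEO is at most $\varepsilon$ times its value under EFO. Each is also at most $\varepsilon$ times its value with no cap.*

In the example, the cap binds for one rare type. Least squares lowers that type's price by tilting the model. The tilt prices out the customers who generate almost all the surplus. The consumer advantage of FEO in EKT's experiments is therefore not a general property.

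Most of the profit loss can be blamed on the training objective. Proposition 2 identifies the part that cannot. Let $s_*\approx1.2956$ be the real root of $s^3-2s^2+4s-4=0$.

**Proposition 2.** *Under linear demand and Rawlsian price fairness, the worst-case ratio is exactly $4/5$.*

1. *In every market, the following two price rules are induced by fair models, and one of them earns at least $\frac45\mathcal R^{\mathrm{EFO}}$:*
$$p(\mathbf x)=P\qquad\text{and}\qquad\frac1{p(\mathbf x)-c}=\frac1{s_*\,(p^*(\mathbf x;\theta)-c)}+\frac1{P-c}.\tag{1}$$
2. *For every $\varepsilon>0$, there are a market with one feature and a cap for which no fair model earns more than $(\frac45+\varepsilon)\mathcal R^{\mathrm{EFO}}$.*

Both models are linear transformations of the baseline parameters, so no retraining is needed. They also respect the cap for new customers, provided the baseline is regular at those customers.

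The obstruction is that a linear model induces a ratio of affine functions as its price, whereas the EFO price has a kink at the cap. Our hard market draws one fifth of its profit from customers spread over many scales below the cap. The rest comes from one type whose unconstrained margin is about $1.42(P-c)$. A fair model that serves the first set well must undercharge the second.

The cap in this market has level close to one. At a level $\alpha<1$, multiplying all baseline margins by $1-\alpha$ is fair and keeps the fraction $1-\alpha^2$ of the unconstrained profit. This is a better guarantee when $\alpha$ is small.

The rules in (1) raise some prices, which a regulator may not accept. Proposition 3 gives the cost of ruling this out.

**Proposition 3.** *Under linear demand and Rawlsian price fairness, suppose that fair models must also charge no customer more than EFO does. The worst-case ratio is then exactly $(3+2\sqrt3)/9\approx0.718$. The second rule in (1), with $s_*$ replaced by $1$, achieves this guarantee.*

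This model prices every customer between $c$ and the EFO price. Its consumer surplus and welfare are therefore at least those of EFO in every market.

### 3.2. Rawlsian Demand Fairness

A demand floor acts as a customer-specific price cap. Proposition 4 gives the exact ratio for each floor.

**Proposition 4.** *Consider linear demand and a demand floor $\delta$.*

1. *If $\delta\ge1/2$ or $c=0$, then $\mathcal R^\star=\mathcal R^{\mathrm{EFO}}$.*
2. *For every $\delta<1/2$ and $c>0$, the worst-case ratio is exactly*
$$\frac{3-4\delta}{4(1-\delta)^2}.$$

The ratio rises from $3/4$ to $1$ as $\delta$ goes from $0$ to $1/2$. Weak floors are thus the most expensive ones to build into a model. A strong floor binds for everyone and leaves no kink, while a weak floor binds for only some customers.

## 4. Extensions

We now enlarge the class of fitted models (Section 4.1) and change the demand function (Section 4.2).

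### 4.1. Polynomial Features

Keep the baseline linear in the features, but let the fitted intercept and price slope be polynomials in the features of total degree at most $k$. Regularity and fairness are defined as before. Let $\rho_k$ be the worst-case ratio under price caps, so that $\rho_1=4/5$.

**Proposition 5.** *There is an absolute constant $C$ such that, for every $k\ge1$,*
$$\frac1{32}\exp\Big(-2\pi\sqrt{\tfrac{2k+1}3}\Big)\;\le\;1-\rho_k\;\le\;C\exp\Big(-2\pi\sqrt{\tfrac{2k}3}\Big).$$

No fixed degree restores the equivalence of FEO and EFO. The degree that is necessary and sufficient to limit the loss to $\varepsilon$ is $(\frac3{8\pi^2}+o(1))\ln^2(1/\varepsilon)$. The coefficient $2\pi\sqrt{2/3}$ lies between $\pi$ and $2\pi$, the coefficients for the error and squared error in approximating $|x|$. The reason is that a pricing error has a second-order cost for a customer below the cap, but a first-order cost for a capped customer.

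### 4.2. Feature-based Logistic Demand Models

Following EKT, let the baseline and fitted models have the form $d(\mathbf x,p;\theta)=\sigma(a^\top\mathbf x+bp)$, where $\sigma(z)=1/(1+e^{-z})$ and $b$ is a scalar. Such a model is regular if $b<0$. The demand floor now reads $d(\mathbf x^{(i)},p_i;\theta)\ge\delta$.

The induced price is a convex function of the features, so it cannot rise and then level off at a cap. Proposition 6 quantifies the consequence.

**Proposition 6.** *Under logistic demand and a price cap of level $\alpha\in[0,1)$, the worst-case ratio is exactly $1-\alpha$.*

In the worst case, nothing improves on shrinking all margins by a common factor. The guarantee also vanishes for weak demand floors, although very slowly.

**Proposition 7.** *Under logistic demand and a demand floor $\delta$, the worst-case ratio is*
$$\frac{e+o(1)}{\ln\ln(1/\delta)}\qquad\text{as }\delta\to0.$$

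## 5. Conclusion

With features, the equivalence of FEO and EFO under Rawlsian fairness can fail for two reasons. The training objective can select a poor model, and the model class may contain no good one. Under linear demand and a price cap, the first effect can destroy almost all welfare, while the second costs at most one fifth of the profit. Under logistic demand, the model class alone can cost almost all the profit.

Our examples use widely dispersed customers, so they describe worst cases rather than typical markets. We have not determined the exact linear-demand ratio at a fixed price fairness level $\alpha\in(0,1)$, where our guarantee is $\max(4/5,\,1-\alpha^2)$. That question and the corresponding ratios for parity-wise fairness remain open.

## Appendix A. Proofs

**Efficiency and shares.** A customer's *efficiency* is the profit earned from that customer divided by the profit EFO earns from them. Both criteria constrain customers separately, so efficiencies lie in $[0,1]$ under every fair model. A model's profit ratio is the average of the types' efficiencies, weighted by their *shares* of the EFO profit.

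To prove a guarantee $\rho$, it suffices to find a distribution over fair models that gives every customer expected efficiency at least $\rho$.

To prove tightness, we may assign arbitrary shares to finitely many types. Integer multiplicities approximate any shares, uniformly over fair models, without changing the constraints. A *sentinel* is a type whose share tends to zero. It contributes negligible profit but still constrains the model.

**Margins.** For linear demand, put
$$A=a^\top\mathbf x+c\,b^\top\mathbf x,\qquad B=-b^\top\mathbf x,\qquad t=\frac A{2B}.$$
A margin $r=p-c\ge0$ earns $Br(2t-r)_+$. This is the fraction $\psi(r/t)$ of the unconstrained maximum, where $\psi(y):=y(2-y)_+$. Regular fitted models correspond exactly to pairs of affine functions $\hat A,\hat B$ that are positive on all customers. Such a pair induces the margin $r=\hat A/(2\hat B)$.

Under a price cap, except in the proof of Proposition 1, we choose units so that $P-c=1$. The efficiency $E(r,t)$ of a margin $r\in[0,1]$ then satisfies
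$$E(r,t)=\psi(r/t)\quad(t\le1),\qquad 1-E(r,t)=\frac{(1-r)(2t-1-r)}{2t-1}\quad(t\ge1).\tag{2}$$

### Proof of Proposition 1

Let $c=0$. Fix a large integer $N$, set $M=\lceil N(1+(2+4/\alpha)^2)\rceil$, and then take $\Gamma$ large. Put
$$P=1-\alpha+\frac{\alpha}{2\Gamma},\qquad K=\frac2{1-P}\le\frac4\alpha.$$
Each group contains the following customers, where type $j$ has demand $(1-\beta_jp)_+$.

| Type $j$ | Features | $\beta_j$ | Number |
|---|---|---|---|
| 1 | $(0,1)$ | $1/2$ | $1$ |
| 2 | $(1,0)$ | $1/P$ | $N$ |
| 3 | $(-1,-K)$ | $\Gamma$ | $M$ |
| 4 | $(0,0)$ | $(K\beta_1+\beta_2+\beta_3)/(K+2)$ | $M$ |

Numbers $f_1,\dots,f_4$ are the values of an affine function of the features if and only if
$$Kf_1+f_2+f_3=(K+2)f_4.\tag{3}$$
The demand model is therefore linear. For large $\Gamma$ we have $\bar p=1$ and $\underline p=1/(2\Gamma)$, so $P$ is the cap of level $\alpha$. Observe every customer without noise at the prices $0$ and $1/\Gamma$. Unconstrained least squares recovers the true model.

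Let $\hat a_j-\hat\beta_jp$ be the fitted line for type $j$, and let $\Delta_j(p)$ be this line minus $1-\beta_jp$. A fair model satisfies $\hat a_j-2P\hat\beta_j\le0$, that is,
$$v_j:=\Delta_j(2P)\le2P\beta_j-1.\tag{4}$$
We minimize the loss subject to (4) alone, and then check regularity.

Put $\nu=2P\Gamma$ and $D=\nu^2+(\nu-1)^2$. Since $v_j=\nu\Delta_j(1/\Gamma)-(\nu-1)\Delta_j(0)$, Cauchy–Schwarz gives $\Delta_j(0)^2+\Delta_j(1/\Gamma)^2\ge v_j^2/D$. Equality holds exactly when
$$\Delta_j(0)=-(\nu-1)v_j/D,\qquad\Delta_j(1/\Gamma)=\nu v_j/D.\tag{5}$$
These values satisfy (3) whenever $v$ does. The problem thus reduces to minimizing $v_1^2+Nv_2^2+M(v_3^2+v_4^2)$ subject to (3) and (4).

Drop (4) for $j=3,4$ and minimize over $v_3,v_4$. With $Z=1+(K+2)^2$, this leaves
$$\min\ v_1^2+Nv_2^2+\frac MZ(Kv_1+v_2)^2\qquad\text{subject to }v_1\le P-1,\quad v_2\le1.$$
At $(P-1,1)$ we have $Kv_1+v_2=-1$, and both partial derivatives are nonpositive because $M\ge NZ$. By strict convexity this point is the unique minimizer. It gives $v_3=1/Z$ and $v_4=-(K+2)/Z$, which satisfy the dropped constraints for large $\Gamma$.

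By (5), as $\Gamma\to\infty$ we have $\hat a_j\to1$, while $\hat\beta_j-\beta_j$ stays bounded. Hence $\hat\beta_3,\hat\beta_4>0$. For $j=1,2$, constraint (4) is tight, so $\hat\beta_j=\hat a_j/(2P)>0$. The model is regular, and it charges types 1 and 2 the price $P$.

Type 2 buys nothing at this price. A customer of type $j$ generates welfare at most $1/(2\beta_j)$, so each group's welfare under FEO is at most $2$ for large $\Gamma$. Its profit and surplus are then also at most $2$. Under EFO, or with no cap, each customer of type 2 pays $P/2$ and generates profit $P/4$ and surplus $P/8$. All three measures are then at least $N(1-\alpha)/8$ per group. Taking $N\ge16/(\varepsilon(1-\alpha))$ completes the proof. ∎

### Two lemmas for linear demand

The hard markets for Propositions 2–4 have one feature $x$. Lemma 1 parametrizes their regular models.

**Lemma 1.** *Fix finitely many positive feature values and add sentinels at $\zeta$ and $1/\zeta$. For every regular model there are $u,s,\kappa>0$ with $u=r(\zeta)$ and $s/\kappa=r(1/\zeta)$ such that, at the fixed values,*
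$$r(x)=(1+o(1))\,\frac{u+sx}{1+\kappa x}.$$
*The error tends to zero as $\zeta\to0$, uniformly over models.*

*Proof.* An affine function that is positive at both sentinels is a positive combination of $1-\zeta x$ and $x-\zeta$. Hence $r=(u+sz)/(1+\kappa z)$ with $z=(x-\zeta)/(1-\zeta x)$ and $u,s,\kappa>0$. The claim follows because $z/x\to1$ and all coefficients are positive. ∎

We always let $\zeta\to0$ before taking other limits. Lemma 2 shows that, across many scales, such a model does no better than the proportional rule $r=sx$.

**Lemma 2.** *Let $L\ge16$ be an integer, $\eta=L^{-1/2}$, and $x_j=L^{j-1}x_1$ for $j=1,\dots,L$, where $x_1>0$. For $u,s,\kappa>0$, put*
$$y_j=\frac{u/x_j+s}{1+\kappa x_j},\qquad\Psi=\frac1L\sum_{j=1}^L\psi(y_j).$$
*Then $\Psi\le\psi(s)+O(\eta)$. Moreover, either $\Psi=O(\eta)$ or $u\le16\eta x_L$. The implied constants are absolute.*

*Proof.* Call $j$ *active* if $\eta\le y_j\le2$. An inactive index has $\psi(y_j)\le2\eta$. Both $u/x+s$ and $1/(1+\kappa x)$ decrease in $x$, so the active indices are consecutive.

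If $j$ and $j+1$ are active, neither of these two functions falls by a factor of more than $2/\eta$ between them. Thus
$$\frac{Lu}{x_{j+1}}+s\le\frac2\eta\Big(\frac u{x_{j+1}}+s\Big),\qquad1+L\kappa x_j\le\frac2\eta(1+\kappa x_j).$$
Since $L-2/\eta\ge L/2$, we obtain $u/x_{j+1}\le4\eta s$ and $\kappa x_j\le4\eta$. Every active index other than the first and last therefore satisfies
$$u\le4\eta sx_j,\qquad\frac s{1+4\eta}\le y_j\le(1+4\eta)s.$$
If there is no such index, then $\Psi\le2\eta+2/L$. Otherwise $s\le2(1+4\eta)\le4$, so $u\le16\eta x_L$. In this case $\Psi\le\psi(s)+O(\eta)$ because $\psi$ is $2$-Lipschitz. ∎

### Proof of Proposition 2

Both directions use one identity. Let $t\ge1$, $h\in(0,1)$, $s=2h$, and $r=st/(1+st)$. Substituting $2t=r/(h(1-r))$ into (2) gives
$$1-E(r,t)=\frac{(1-r)(r-h+hr^2)}{r-h+hr},$$
where $r-h+hr=h(1-r)(2t-1)>0$. Since $\psi(s)/4=h(1-h)$, expanding yields
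$$E(r,t)+\frac{\psi(s)}4-1=\frac{(r-h)\,G(r,h)}{r-h+hr},\qquad G(r,h):=(r+h-1)(1+hr)-h^2.\tag{6}$$
We have $4G(h,h)=s^3-2s^2+4s-4$, so $G(h_*,h_*)=0$ for $h_*=s_*/2$. This cubic is increasing, and evaluating it shows that $1.29<s_*<1.3$.

*Guarantee.* The pairs $(\hat A,\hat B)=(2B,B)$ and $(A,\;B/s_*+A/2)$ are regular. They induce the margins $1$ and $r=s_*t/(1+s_*t)$, so they are fair and implement (1). Denote their efficiencies by $E_1$ and $E_2$. Use the second model with probability
$$w=\frac4{5\psi(s_*)}\in(0.87,0.88),$$
and the first otherwise. We check that the expected efficiency is at least $4/5$ for every $t$.

- **Case $t\ge1$.** If $r\le1-h_*$, then $G(r,h_*)<0$ and $r<h_*$. For $r>1-h_*$, the function $G(r,h_*)$ increases and vanishes at $h_*$. Hence $(r-h_*)G(r,h_*)\ge0$, and (6) gives $1-E_2\le\psi(s_*)/4$. Since $E_1=1$, the expected loss is at most $w\psi(s_*)/4=1/5$.
- **Case $t\le h_*$.** The cubic gives $\frac1{2-s_*}-\frac1{s_*}=h_*$. Thus $r/t=1/(t+1/s_*)$ lies in $[2-s_*,s_*]$, and $wE_2\ge w\psi(s_*)=4/5$.
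- **Case $h_*\le t\le0.8$.** Here $t>0.64$, so $E_1=1-(1/t-1)^2>0.68$. Also $1/s_*<0.78$ gives $0.63<r/t<1$, so $E_2>0.86$. The expectation exceeds $0.87\cdot0.86+0.12\cdot0.68>0.8$.
- **Case $0.8\le t\le1$.** Here $E_1\ge15/16$. Also $0.56<r/t<1$, so $E_2>0.8$.

*Tightness.* Let $t_*=1/(2-s_*)>1$. We first prove that
$$\frac15\,\psi(s)+\frac45\,E\Big(\frac{st_*}{1+st_*},\,t_*\Big)\le\frac45\qquad\text{for all }s>0.\tag{7}$$
For $s\ge2$ this holds because $\psi(s)=0$. For $s=2h<2$, the margin at $t_*$ is $r(h)=h/(1-h_*+h)$. It increases in $h$, and $r(h)-h$ has the sign of $h_*-h$. Along this curve $2h(1-r)=r/t_*\le r$, so
$$\partial_rG=1+2hr-h(1-h)>0,\qquad\partial_hG=1-r+r^2-2h(1-r)\ge(1-r)^2>0.$$
Thus $G(r(h),h)$ increases in $h$, and it vanishes at $h_*$. It follows that $(r-h)G\le0$, and (6) gives (7).

Now take $B=1$ and $A=2x$, so that $t=x$. Give share $4/5$ to the type $t_*$. Give share $1/(5L)$ to each type $x_j=L^{j-L}$, for $j=1,\dots,L$. Add the sentinels of Lemma 1. The cap at $1/\zeta$ forces $s\le\kappa$.

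As $\zeta\to0$, the profit ratio of any fair model is $\frac15\Psi+\frac45E(r(t_*),t_*)+o(1)$. If $\Psi=O(\eta)$, this is at most $4/5+O(\eta)$. Otherwise Lemma 2 gives $u\le16\eta$, and hence
$$r(t_*)\le\frac{st_*}{1+st_*}+O(\eta).$$
The function $E(\cdot,t_*)$ is increasing and Lipschitz on $[0,1]$, so (7) again bounds the ratio by $4/5+O(\eta)$. Let $L\to\infty$. ∎

### Proof of Proposition 3

*Guarantee.* The pair $(A,\;B+A/2)$ induces $r=t/(1+t)\le\min(t,1)$. For $t\le1$, its efficiency is $\psi(1/(1+t))\ge3/4$. For $t\ge1$, it is
$$f(t)=\frac{t^2(2t+1)}{(1+t)^2(2t-1)}.$$
The derivative $(\ln f)'=\frac2{t(1+t)}-\frac4{4t^2-1}$ has the sign of $2t^2-2t-1$. The minimum is therefore at $t^\dagger=(1+\sqrt3)/2$, where $f(t^\dagger)=(3+2\sqrt3)/9<3/4$.

*Tightness.* Take $B=1$ and $t=x$, and give share one to $t^\dagger$. Add a sentinel at a small $x_0>0$, together with the sentinels of Lemma 1. The three sentinel constraints give
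$$u\le\zeta,\qquad\frac\kappa s\ge1,\qquad\frac1s+\frac\kappa s\,x_0\ge1-o(1).$$
Consequently,
$$\frac{1+\kappa t^\dagger}{st^\dagger}\ge\frac{1-o(1)}{t^\dagger}+\frac\kappa s\Big(1-\frac{x_0}{t^\dagger}\Big)\ge\frac1{t^\dagger}+1-\frac{x_0}{t^\dagger}-o(1).$$
Letting $\zeta\to0$ and then $x_0\to0$ gives $r(t^\dagger)\le t^\dagger/(1+t^\dagger)+o(1)$. The ratio is at most $f(t^\dagger)+o(1)$. ∎

### Proof of Proposition 4

Normalized demand equals $(2t-r)_+/(2t+c)$. With $\lambda=2(1-\delta)$ and $t_0=\delta c/\lambda$, the floor becomes $r\le\lambda(t-t_0)$. Assumption 2 says that $t>t_0$. EFO uses the margin $\min(t,\lambda(t-t_0))$.

For each $s>0$, the regular pair $(s(A-2t_0B),\,B)$ induces $r=s(t-t_0)$. If $\lambda\le1$ or $c=0$, the EFO margin has this form. This proves part 1.

For part 2, we have $1<\lambda<2$ and $t_0>0$. Put $s_\delta=2-1/\lambda\in(1,\lambda]$, and note that
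$$\frac{s_\delta}\lambda=\psi(s_\delta)=\frac{3-4\delta}{4(1-\delta)^2}.$$

*Guarantee.* The margin $r=s_\delta(t-t_0)$ is fair. Where the floor binds under EFO, $r$ is the fraction $s_\delta/\lambda$ of the EFO margin and demand is no lower. The efficiency there is at least $s_\delta/\lambda$. Elsewhere $1-t_0/t\ge1/\lambda$, so $r/t\in[1/\lambda,s_\delta]=[2-s_\delta,s_\delta]$. The efficiency there is at least $\psi(s_\delta)$.

*Tightness.* Take $B=1$ and $t=x+t_0$, and let $\omega=(2\lambda-2)/(2\lambda-1)$. Give share $\omega$ to $x_0=1/L$. Give share $(1-\omega)/L$ to each $x_j=L^j$, for $j=1,\dots,L$. Add the sentinels of Lemma 1, so that $u\le\lambda\zeta$.

For large $L$, the floor binds at $x_0$, where the efficiency is at most $(1+O(1/L))\,r(x_0)/(\lambda x_0)$. At $x_1,\dots,x_L$ it does not bind, and the efficiency is $\psi(r(x_j)/x_j)+O(1/L)$. By Lemmas 1 and 2, every fair model has ratio at most
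$$\omega\min(1,s/\lambda)+(1-\omega)\psi(s)+o(1).$$
The main term is constant for $s\ge2$. On $[0,2]$ it is at most $\omega s/\lambda+(1-\omega)s(2-s)$. By the choice of $\omega$, this concave function is maximized at $s_\delta$, where it equals $s_\delta/\lambda$. ∎

### Proof of Proposition 5

We use the following published estimate. It is Theorem 2.6 in Tanaka et al. (2016), with exponent $3/4$.

**Lemma 3 (Ganelius).** *There is a constant $C_0$ such that, for every sufficiently large integer $N$, some $\xi_1,\dots,\xi_N\in(0,1]$ satisfy*
$$x^{3/4}\prod_{i=1}^N\Big|\frac{x-\xi_i}{x+\xi_i}\Big|\le C_0\exp\big(-\pi\sqrt{3N/4}\big)\qquad\text{for all }x\in[0,1].$$

*Guarantee.* All implied constants in this part are absolute. Put $\tau=\exp(-2\pi\sqrt{N/3})$, and write $X=\max(\tau,|x|)$ for $x\in[-1,1]$. By Lemma 3 and the trivial bound of one,
$$\Pi(x):=\prod_{i=1}^N\Big(\frac{x-\xi_i}{x+\xi_i}\Big)^2=O\big((\tau/X)^{3/2}\big)\qquad(0\le x\le1).$$
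Let $q=\lceil\ln(1/\tau)\rceil$ and $\tau_j=\tau e^j$. Then
$$J(x):=\sum_{j=0}^q\frac{\sqrt{\tau\tau_j}}{\tau_j^2+x^2}=\Theta\big(\tau^{1/2}X^{-3/2}\big)\qquad(|x|\le1).$$
Indeed, the term with $X/e<\tau_j\le X$ has this order, and the other terms are bounded by geometric series on either side of it.

Define $K(x)=\gamma xJ(x)/\Pi(x)$, where $\gamma>0$ is a small absolute constant. Using $1/\Pi(x)=\Pi(-x)$, we obtain
$$-\tfrac12(\tau/X)^2\le K(x)\le0\quad(x\le0),\qquad K(x)\ge0\ \text{ and }\ \frac x{1+K(x)}=O(\tau)\quad(x\ge0).\tag{8}$$
The last estimate is trivial for $x\le\tau$, and it follows from $K(x)=\Omega(x/\tau)$ otherwise. At the poles $\xi_i$ of $K$, the function $K/(1+K)$ takes the value $1$.

For $t>0$, set $x=(1-t)/(1+t)$ and define $r(t)$ by
$$\frac1{r}=1+\Big(\frac1t-1\Big)\frac{K(x)}{1+K(x)}.$$
By (8), the last product is finite and nonnegative. Thus $r$ maps $(0,\infty)$ into $(0,1]$. It is a rational function of $t$ of degree at most $2N+2q+3$.

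Suppose this degree is at most $k$. In lowest terms, the numerator and denominator of $r$ can both be taken positive on $(0,\infty)$. Substitute $t=A/(2B)$ and multiply both by $B^k$. This gives polynomials $\hat A$ and $2\hat B$ of degree at most $k$ in the features, and hence a fair model.

For $t\le1$ we have $1-t\le2x$, so
$$\frac tr=1-\frac{1-t}{1+K(x)}=1-O(\tau).$$
The loss of efficiency is $O(\tau^2)$. For $t>1$ we have $1-1/t\le2|x|$, so (8) gives $1-r\le1/r-1\le2\tau^2/X$. By (2),
$$1-E(r,t)\le(1-r)\big(4|x|+1-r\big)\le12\tau^2.$$

Choose the largest $N$ with $2N+2q+3\le k$. Since $q=O(\sqrt N)$, we have $\sqrt N=\sqrt{k/2}-O(1)$. Therefore $\tau^2=O(\exp(-2\pi\sqrt{2k/3}))$. Small values of $k$ are absorbed into $C$.

*Tightness.* Take $B=1$, and let $t$ be the only feature. Put $S=\pi\sqrt{(2k+1)/3}$. Give equal shares to the types $t=1\pm x$, where $x$ runs over a grid in $I=[e^{-S}/2,\,1/2]$ that is equally spaced in $\ln x$.

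A fair model induces a ratio $r(t)$ of polynomials of degree at most $k$. The cap rules out $r(t)\equiv t$. Let $\ell(x)$ be the sum of the efficiency losses at $1-x$ and $1+x$. By (2), at every grid point,
$$\ell(x)\ge\big(1-x-r(1-x)\big)^2+x\big(1-r(1+x)\big).\tag{9}$$
If $r\equiv1$, set $Q\equiv1$. Otherwise define the nonzero rational functions
$$F(x)=\frac{1+x-r(1+x)}{1-r(1+x)},\qquad Q(x)=\frac{F(-x)}{F(x)}.$$
We claim that, at every grid point,
$$4\ell(x)\ge\Phi(x):=x^2\min(1,|Q(x)|)^{2/3}.\tag{10}$$
This is immediate if $\ell\ge x^2/4$, which includes the case $r\equiv1$. Otherwise, (9) gives $1-r(1-x)\ge x/2$, and so $|F(-x)|\le2\sqrt\ell/x$. It also gives $1/|F(x)|\le\ell/x^2$. Hence $|Q|\le2(\ell/x^2)^{3/2}$, which implies (10).

We now apply Newman's argument. For every nonzero complex $z$,
$$\int_0^\infty\bigg|\ln\Big|\frac{x+z}{x-z}\Big|\bigg|\,\frac{dx}x\le\int_0^\infty\ln\frac{x+|z|}{\big|x-|z|\big|}\,\frac{dx}x=\frac{\pi^2}2.$$
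The function $F$ has at most $2k+1$ finite zeros and poles, counted with multiplicity. Each nonzero one contributes a factor $|(x+z)/(x-z)|^{\pm1}$ to $|Q|$. Therefore
$$\int_I\ln\min(1,|Q|)\,\frac{dx}x\ge-\frac{(2k+1)\pi^2}2=-\frac32S^2.$$
Under the probability measure $dx/(Sx)$ on $I$, the mean of $\ln x^2$ is $-S-\ln4$. The mean of $\ln\Phi$ is thus at least $-2S-\ln4$. By Jensen's inequality, the mean of $\Phi$ is at least $e^{-2S}/4$.

The function $\min(1,|Q|)$ has $O(k)$ monotone pieces, so $\Phi$ has total variation $O(k)$ on $I$. As the grid is refined, its grid average converges to its mean, uniformly over models. The relative loss of profit is half the grid average of $\ell$. By (10), it is at least $e^{-2S}/32-o(1)$. ∎

### Proof of Proposition 6

In this proof and the next, write $r=|b|(p-c)$ and $v=a^\top\mathbf x+bc$. Profit is proportional to $r\,\sigma(v-r)$. The first-order condition shows that its maximizer $\mu(v)$ solves
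$$\mu+\ln(\mu-1)=v,$$
and that the maximum is $\mu(v)-1$.

As the inverse of an increasing concave function, $\mu$ is increasing and convex. It satisfies $\mu(v)\to1$ as $v\to-\infty$ and $\mu(v)/v\to1$ as $v\to\infty$. Also $\mu(v)\le v$ for $v\ge2$. Regular fitted models induce exactly the margins $r=\gamma\,\mu(\hat v(\mathbf x))$, with $\gamma>0$ and $\hat v$ affine. All of these are positive and convex in the features.

*Guarantee.* The margin $r=(1-\alpha)\mu(v)$ respects the cap and does not lower demand. It earns at least the fraction $1-\alpha$ of the unconstrained profit.

*Tightness.* Let $v$ be the only feature. Give equal shares to $v_j=L^j$, for $j=1,\dots,L$, and add a sentinel at $U=L^{L+1}$. The cap on margins is
$$(1-\alpha)\mu(U)+\alpha\mu(L)\le(1-\alpha)U+L.$$
For large $L$, the cap exceeds $\mu(v_L)$. EFO therefore earns $(1-o(1))v_j$ from each customer of type $j$.

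Consider any fair model. A type with $r(v_j)>2v_j$ yields at most $2v_je^{-v_j}=o(v_j)$. Let $i$ be the first index with $r(v_i)\le2v_i$, if there is one. For $j>i$, convexity on $[v_i,U]$ gives
$$r(v_j)\le r(v_i)+\frac{v_j}U\,r(U)\le\Big(\frac2L+1-\alpha+\frac LU\Big)v_j.$$
Profit never exceeds the margin, so every type other than $i$ has efficiency at most $1-\alpha+o(1)$. Type $i$ has share $1/L$. Let $L\to\infty$. ∎

### Proof of Proposition 7

Put $\Lambda=\ln((1-\delta)/\delta)$ and $y=v+\Lambda$. The floor reads $r\le y$, and Assumption 2 says that $y>0$. Since $\ln\Lambda\sim\ln\ln(1/\delta)$, it suffices to show that the worst-case ratio is $(e+o(1))/\ln\Lambda$.

*Guarantee.* For $0<\gamma<1$ and $y_0\ge0$,
$$\frac1N\,\mu\big(N\gamma(y-y_0)\big)\longrightarrow\gamma(y-y_0)_+<y\qquad(N\to\infty).$$
In a finite market, each rule $\gamma(y-y_0)_+$ is therefore a limit of fair models, and its profit is at most $\mathcal R^\star$.

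Fix $Y>1$ and $\xi\in(0,1/2)$, and let $\Lambda\ge Y+1$. Use the following three rules with probabilities $\xi$, $\xi$, and $1-2\xi$.

1. Take $r=y/2$. EFO earns at most $y\sigma(v)$, and $\sigma(v-r)\ge e^{-r}\sigma(v)$. Every customer with $y\le Y$ thus has efficiency at least $e^{-Y/2}/2$.
2. Take $r=(v+Y+1)_+/2$. On $v\ge-Y$, the function $r\sigma(v-r)/(\mu(v)-1)$ is positive and continuous, and it tends to $1/2$. Every customer with $v\ge-Y$ thus has efficiency at least a positive constant that depends only on $Y$.
3. Take $r=\gamma y$, with $\ln\gamma$ uniform on $(-\ln(\Lambda Y),0)$.

Every remaining customer has $Y<y<\Lambda$ and $v<-Y$. For such a customer, the margins of the third rule cover $[1/Y,Y]$. EFO earns at most $\max_r re^{v-r}=e^{v-1}$, while $\sigma(v-r)\ge e^{v-r}/(1+e^{-Y})$. The expected efficiency is therefore at least
$$\frac{1-2\xi}{(1+e^{-Y})\ln(\Lambda Y)}\int_{1/Y}^Ye^{1-r}\,dr.$$
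For large $\Lambda$, this is smaller than the bounds supplied by the first two rules, so it holds for all customers. Letting $\Lambda\to\infty$, and then $Y\to\infty$ and $\xi\to0$, gives the guarantee $(e-o(1))/\ln\Lambda$.

*Tightness.* Let $y$ be the only feature, take $\Lambda>2$, and fix $\zeta,\nu\in(0,1)$. Add a sentinel at $\zeta$, and give equal shares to
$$y_j=\zeta+e^{j\nu},\qquad j=0,\dots,\lfloor\ln(\Lambda/2)/\nu\rfloor.$$
At these types the margin $1$ is permitted, so EFO earns at least $e^{v-1}/(1+e^{-\Lambda/2})$. A margin $r$ therefore has efficiency at most $(1+e^{-\Lambda/2})\varphi(r)$, where $\varphi(r)=re^{1-r}$.

Given a fair model, put $\tilde r_j=(r(y_j)-r(\zeta))_+$. Since $0<r(\zeta)\le\zeta$, we have $|\tilde r_j-r(y_j)|\le\zeta$. Convexity gives $\tilde r_{j+1}\ge e^\nu\tilde r_j$, so the logarithms of the positive $\tilde r_j$ are at least $\nu$ apart. The function $z\mapsto\varphi(e^z)$ is unimodal, with maximum $1$ and integral $e$. Hence
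$$\sum_j\varphi(\tilde r_j)\le2+\frac e\nu.$$
There are at least $\ln(\Lambda/2)/\nu$ types $y_j$, and $\varphi$ is $e$-Lipschitz. Every fair model therefore has ratio at most
$$\big(1+e^{-\Lambda/2}\big)\Big(\frac{e+2\nu}{\ln(\Lambda/2)}+e\zeta\Big).$$
Letting $\zeta,\nu\to0$ completes the proof. ∎
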